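# Efficient $\sqrt T$ Regret for Bandits with Single-Peaked Preferences and an Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly matches $U$ users to $K$ arms under a per-round budget $B$, and the users' expected rewards are single-peaked along an unknown order of the arms. Ben-Porat, Keinan and Torkan gave a polynomial-time algorithm with regret $\tilde O(UKT^{2/3})$ over $T$ rounds, and asked whether a $\sqrt T$ rate can be attained efficiently. We show that it can. Our algorithm is deterministic, runs in $\mathrm{poly}(U,K,B)$ time per round, and has regret $\tilde O(U\sqrt{mKT})$, where $m\le\min\{U,K\}$ is the largest number of arms in a feasible matching. It rests on a dynamic program that never reconstructs the order. We also attain the minimax rate $\tilde O(U\sqrt{KT})$ in quasi-polynomial time, and in polynomial time when the order is known but the peaks are not.

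## 1 Introduction

Consider a news service that buys a few columns each day and shows one of them to each subscriber. Columns have different prices, the daily budget is fixed, and the service learns a subscriber's taste only from the column she is shown. Even with known tastes, choosing what to buy generalizes maximum coverage and is NP-hard. The choice becomes easy if the columnists lie on a spectrum along which each subscriber's satisfaction first rises and then falls. Such preferences are called *single-peaked* (SP).

Ben-Porat, Keinan and Torkan [3] introduced this bandit problem. Its minimax regret is $\tilde\Theta(U\sqrt{KT})$, but their efficient algorithm for that rate must be told both the order and every user's peak. When neither is known, their efficient guarantee is $\tilde O(UKT^{2/3})$. They asked whether the exponent $2/3$ is necessary in polynomial time. As evidence that it might be, they proved that optimizing over the SP matrices in a confidence set is NP-hard.

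In this paper, we show that the exponent $1/2$ is attainable. The learner needs neither an SP matrix that fits the data nor an approximate order. It only needs a matching whose loss is bounded by the uncertainty in the pairs it uses, and such a matching can be found directly.

### 1.1 Our Contributions

Let $m$ be the largest number of arms in a feasible matching. Thus $m\le\min\{U,K\}$, and $m\le B$ when costs are positive.

**Optimization without an order.** We develop **Splice**, a polynomial-time dynamic program whose only information about an SP matrix is an interval for each entry.

**Learning with a known order.** If only the order is known, our **Anchor-UCB** algorithm is efficient and has regret $O(U\sqrt{KT\ln T})$ (Theorem 3). Up to the logarithm, this matches the lower bound that [3] proves for this regime.

**Learning with unknown SP structure.** Our main result is **Focus-UCB**, an efficient algorithm with regret $O(U\sqrt{mKT\ln T}\,\log(2m))$ on every SP instance (Theorem 5). This answers the question of [3]. The bound is at most $\tilde O(UK\sqrt T)$, so up to logarithms it improves on theirs by a factor of at least $T^{1/6}$ for all parameter values. It exceeds the minimax rate by a factor of $\tilde O(\sqrt m)$.

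**Extensions.** The factor $\sqrt m$ can be removed in quasi-polynomial time (Theorem 6). For instances at distance $\gamma$ from SP, we improve the bound $\tilde O(UKT^{2/3}+\gamma UKT)$ of [3] to $\tilde O(UK^{1/3}T^{2/3}+\gamma UT)$ in polynomial time (Proposition 7).

### 1.2 Related Work

**Multi-armed bandits.** Optimistic algorithms for combinatorial semi-bandits apply an offline oracle to a matrix of upper confidence bounds [6, 10]. Here that matrix need not be SP, so the oracle faces an NP-hard problem. We replace the oracle and keep the standard summation of confidence widths. To our knowledge, the guarantees of [3] are the best previous ones for this model. They include a $\sqrt T$ bound for separated instances, with an additive term $\tilde O(UK/\Delta^2)$, where $\Delta$ is the smallest difference between two entries of a row. We assume no separation.

**Single-peaked preferences.** With unit costs, the offline problem is Chamberlin–Courant committee selection. On SP profiles it can be solved by dynamic programming along the order [4], or by a totally unimodular program that does not need the order [11]. Both methods require exact preferences. Deciding whether given entrywise intervals contain an SP matrix is NP-complete, as this includes the consecutive-ones sandwich problem [9]. See [7] for related results on incomplete rankings.

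**Decomposition and rounding.** Branching and then solving connected components separately is standard in model counting [1], and recursing on the middle element of an unknown solution appears in [5]. The rounding in Theorem 6 and its second-moment analysis adapt the method of Garg, Konjevod and Ravi [8]. Bamas, Li and Rohwedder [2] develop such rounding for general dynamic programs.

## 2 Problem Definition

In this section, we recall the model of [3] and set up the confidence bounds used by our algorithms.

### 2.1 Model

Arm $k\in[K]$ has an integer cost $0\le c_k\le B$, where $B\geq 1$. A set $S$ of arms is *feasible* if $c(S)=\sum_{k\in S}c_k\le B$. A matching $\pi:[U]\to[K]$ is feasible if its image is.

In round $t$, the learner picks a feasible matching $\pi_t$ and observes a reward for each pair $(u,\pi_t(u))$. The rewards of a pair $(u,k)$ are independent draws from a distribution on $[0,1]$ with mean $\theta_{u,k}$. Write $\Theta=(\theta_{u,k})$ and $V(\pi;P)=\sum_uP_{u,\pi(u)}$, and let $V^\star$ be the maximum of $V(\pi;\Theta)$ over feasible matchings. The regret is
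$$R_T=TV^\star-\mathbb E\sum_{t=1}^TV(\pi_t;\Theta).$$
We assume $T\ge\max\{U,K,2\}$. As in [3], *efficient* means polynomial in $U$, $K$ and $B$.

**Definition 1 (SP matrix).** A matrix $P$ is SP with respect to an order $\prec$ on the arms if $P_{u,j}\ge\min\{P_{u,i},P_{u,l}\}$ for every user $u$ and all $i\preceq j\preceq l$. It is SP if such an order exists. A *peak* $p(u)$ is any fixed maximizer of row $u$.

For a nonnegative matrix $P$, let
$$v_u(S;P)=\max_{k\in S}P_{u,k},\qquad f(S;P)=\sum_uv_u(S;P),$$
with $v_u(\emptyset;P)=0$. Then $V^\star$ is the maximum of $f(S;\Theta)$ over feasible sets. The parameter $m$ can be computed by sorting the costs. Throughout, $d=\lceil\log_2(m+1)\rceil$ and $x_+=\max\{x,0\}$.

### 2.2 Confidence Bounds

Our UCB-type algorithms begin with $K$ rounds, matching all users to arm $k$ in round $k$. Let $w(n)=\sqrt{8\ln T/n}$. In a later round, let $n_{u,k}\ge1$ be the number of samples of $(u,k)$ so far, and let $\bar\theta^{\,s}_{u,k}$ be the average of the first $s$ of them. Define
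$$[L_{u,k},H_{u,k}]=[0,1]\cap\bigcap_{s\le n_{u,k}}\Big[\bar\theta^{\,s}_{u,k}-\tfrac{w(s)}2,\ \bar\theta^{\,s}_{u,k}+\tfrac{w(s)}2\Big],\qquad W=H-L.$$
These intervals only shrink over time, and $W_{u,k}\le w(n_{u,k})$. If an interval is empty, the learner plays any feasible matching.

A round is *clean* if $L\le\Theta\le H$ at its start. By Hoeffding's inequality, all rounds after the first $K$ are clean with probability at least $1-2UK/T^3$. Initialization and unclean rounds therefore contribute at most $UK+2U$ to the regret. For each user, every count occurs at most once per arm, so
$$\sum_{t>K}w(n_{u,\pi_t(u)})\le2\sqrt{8KT\ln T},\qquad\sum_{t>K}w(n_{u,\pi_t(u)})^2\le8K\ln T\,(1+\ln T).\tag{1}$$

Running times count arithmetic operations. Rounding the intervals outward to multiples of $1/T$ gives rational endpoints and affects only constants.

## 3 Offline Algorithm for Uncertain SP Instances

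In this section, we are given matrices $0\le L\le H$ and a promise that some SP matrix $\Theta$ satisfies $L\le\Theta\le H$. Its order $\prec$ and its peaks appear only in the analysis.

### 3.1 Gaps and Components

A set $Z$ of arms cuts the hidden order into *gaps*, the maximal $\prec$-intervals that avoid $Z$. We write $\partial J$ for the set of at most two arms of $Z$ adjacent to a gap $J$. The gaps are unknown, but we can compute a refinement of them.

**Definition 2 (Residual graph).** Let $N_u(Z)=\{j:L_{u,j}>v_u(Z;H)\}$ be the set of arms that user $u$ certainly prefers to all of $Z$. The graph $G_Z$ has vertex set $[K]\setminus Z$, and two arms are adjacent if some $N_u(Z)$ contains both.

**Lemma 1.** *(i) If $Y\subseteq Z$, then $N_u(Z)\subseteq N_u(Y)$, and every component of $G_Z$ lies in a component of $G_Y$.*

*(ii) If $N_u(Z)\neq\emptyset$, then $N_u(Z)\cup\{p(u)\}$ lies in one gap of $Z$. Hence every component of $G_Z$ lies in one gap of $Z$.*

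### 3.2 The Splice Procedure

Lemma 1 suggests guessing the middle arm of a good solution and recursing on the components. However, the components depend on all earlier guesses, which gives quasi-polynomially many subproblems. **Splice** remembers only three arms at a time. It works bottom-up, keeps a pool of partial solutions, and cuts them to fit the components at the next level.

For use in Section 5, the procedure also takes *floors* $\ell^1,\dots,\ell^{d+1}\in\mathbb R_{\ge0}^U$. At level $i$, user $u$ receives the value $\ell^i_u$ for free. Define
$$F_i(S;P)=\sum_u\max\{\ell^i_u,v_u(S;P)\},$$
$$h^{i,Z}_u=\max\{\ell^i_u,v_u(Z;H)\},\qquad g_{i,Z}(R)=\sum_u\big(v_u(R;L)-h^{i,Z}_u\big)_+ .$$
The term of user $u$ in $g_{i,Z}(R)$ depends only on $R\cap N_u(Z)$ and vanishes when this set is empty. Hence $g_{i,Z}(R)=\sum_Qg_{i,Z}(R\cap Q)$, where $Q$ ranges over the components of $G_Z$.

Given a pool $\mathcal P_{i-1}$ of sets of arms, let $\mathrm{Best}(i,Z,C,\beta)$ maximize $g_{i,Z}(R)$ over all sets $R$ of cost at most $\beta$ of the form
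$$R=\bigcup_Q(R_Q\cap Q),\qquad R_Q\in\mathcal P_{i-1},$$
where $Q$ ranges over the components of $G_Z$ contained in $C$. By additivity, this is a multiple-choice knapsack problem.

> **Algorithm 1: Splice**
>
> **Input:** $L$, $H$, a budget $B'\le B$, floors $\ell^1,\dots,\ell^{d+1}$.
> 1. Initialize each of $\mathcal P_0,\dots,\mathcal P_d$ to $\{\emptyset\}$.
> 2. For $i=1,\dots,d$: for all $Y\subseteq Z\subseteq[K]$ with $|Z|\le3$, all components $C$ of $G_Y$, and all $\beta\in\{0,\dots,B'\}$, add $(Z\cap C)\cup\mathrm{Best}(i,Z,C,\beta)$ to $\mathcal P_i$.
> 3. Return $\hat S=\mathrm{Best}(d+1,\emptyset,[K],B')$.

The next lemma connects any target solution to the output through a short chain of sets. Each step loses at most the uncertainty in the value of one set of the chain.

**Lemma 2.** *Splice runs in time $O(d(UK^8B+K^4B^2))$ and returns a set $\hat S$ of cost at most $B'$. For every $S_0$ with $c(S_0)\le B'$ and $|S_0|\le m$, there are sets $S_1,\dots,S_d$ of cost at most $B'$ such that*
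$$F_i(S_i;H)\ge F_i(S_{i-1};L)\quad(1\le i\le d),\qquad F_{d+1}(\hat S;L)\ge F_{d+1}(S_d;L).$$

We defer both proofs to Appendix A.

## 4 Online Algorithm for the Known Order Regime

We first consider a learner who knows $\prec$ but not the peaks. This case introduces an idea we use again in Section 5: each round has one *focus arm* that receives extra optimism.

Let $q_u\in\arg\max_jL_{u,j}$ be the *anchor* of user $u$, and let $\mu_u=L_{u,q_u}$. We build the maximal matrix of [3] with the anchor in place of the peak, and cap it at $\mu_u$:
$$P_{u,k}=\min\Big\{\mu_u,\ \min_{j\text{ weakly between }q_u\text{ and }k}H_{u,j}\Big\}.$$
This matrix is SP with respect to $\prec$. Call a pair $(u,k)$ *live* if $H_{u,k}\ge\mu_u$. In a clean round, $P$ can underestimate only live pairs, and all live pairs of one arm can be sampled at once.

> **Algorithm 2: Anchor-UCB**
>
> After initialization, set $r_k=1$ for every arm $k$. In each round:
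> 1. Choose a feasible set $S$ and a focus arm $k\in S$ maximizing $f(S;P)+Uw(r_k)$.
> 2. Match $u$ to $k$ if $(u,k)$ is live, and otherwise to an arm of $\arg\max_{j\in S}H_{u,j}$.
> 3. Increase $r_k$ by one.

**Theorem 3.** *On every SP instance with a known order, Anchor-UCB has regret at most $12U\sqrt{KT\ln T}+UK+2U$ and takes $O(K^3(U+B))$ time per round.*

The proof appears in Appendix B.

## 5 Online Algorithm for the Unknown SP Structure Regime

We now assume only that $\Theta$ is SP. Lemma 2 does not by itself give low regret. It charges the loss to the intermediate sets $S_i$, which the learner cannot identify and may never play. We need to charge the loss to the returned matching.

### 5.1 The Focus Procedure

If the value of a feasible set is uncertain, then one of its arms accounts for at least a $1/m$ fraction of that uncertainty. We therefore try each arm as a focus arm and give it an enlarged bonus. The bonus enters Splice through the floors, so the residual graphs are unaffected. It grows slightly from level to level, and this growth pays for the losses along the chain.

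For a tolerance $\varepsilon\ge0$, set
$$b_{u,k}=m\,(2dW_{u,k}-\varepsilon)_+,\qquad\eta=\frac1{2d},\qquad s_i=(1-\eta)^{-(i-1)}.$$
By Bernoulli's inequality, $1=s_1\le\dots\le s_{d+1}\le2$.

> **Algorithm 3: Focus**
>
> **Input:** $L$, $H$, $\varepsilon$.
> 1. For each arm $k$, run Splice with budget $B-c_k$ and floors $\ell^i_u=L_{u,k}+s_ib_{u,k}$. Call the output $\hat S_k$.
> 2. Choose $k$ maximizing $f(\hat S_k\cup\{k\};L+2b)$.
> 3. Match each user to her best arm of $\hat S_k\cup\{k\}$ under $L+2b$.

**Lemma 4.** *Focus always returns a feasible matching $\pi$. If $\Theta$ is SP and $0\le L\le\Theta\le H$, then*
$$V(\pi;L+2b)\ge V^\star-2U\varepsilon.$$

This is compatible with the hardness result of [3]. The matrix $L+2b$ need not be SP or respect the confidence intervals, and $\pi$ need not be optimal for it.

### 5.2 The Focus-UCB Algorithm

After initialization, **Focus-UCB** plays $\mathrm{Focus}(L,H,\varepsilon)$ in every round, with
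$$\varepsilon=2d\sqrt{8mK\ln T/T}.$$
By Lemma 4, the regret of a clean round is at most $2U\varepsilon+2\sum_ub_{u,\pi_t(u)}$. Only pairs sampled in that round appear in this bound. Summing over rounds yields our main result.

**Theorem 5.** *On every SP instance, with unknown order and peaks, Focus-UCB has regret*
$$R_T\le23\,\lceil\log_2(m+1)\rceil\,U\sqrt{mKT\ln T}+UK+2U.$$
*It is deterministic and takes $O(d(UK^9B+K^5B^2))$ time per round.*

We prove Lemma 4 and Theorem 5 in Appendix C.

## 6 Extensions

In this section, we give two further uses of the residual graphs. Full specifications and proofs appear in Appendix D.

### 6.1 Minimax Regret in Quasi-Polynomial Time

The factor $\sqrt m$ in Theorem 5 comes from accounting for one focus arm per round. With more computation, we can account for all selected arms together.

**Theorem 6.** *There is a randomized algorithm, **Tree-UCB**, with regret $O\big(U\sqrt{KT}\,(d\ln T)^{3/2}\big)$ on every SP instance with unknown order and peaks. It takes $\mathrm{poly}(U)\cdot(2KB)^{O(d)}$ time per round.*

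*Proof sketch.* We write out the full recursion of Section 3.2 as a tree, in which each user follows one branch. An arm chosen on another branch can improve her optimistic value by at most its confidence width. A linear program over the tree accounts for these improvements. If it gives a user probability $\rho$ of an improvement of a given width, independent rounding lets her explore a pair at least that wide with probability $\Omega(\rho^2/d^3)$. The quadratic loss is affordable because, by (1), the squared widths have a logarithmic sum. ∎

### 6.2 Nearly Single-Peaked Instances

Let $\gamma=\min_{P\text{ is SP}}\|\Theta-P\|_\infty$.

**Proposition 7.** *On every instance, an explore-then-commit algorithm that does not know $\gamma$ and calls Splice $O(\log T)$ times has regret $O\big(dUK^{1/3}T^{2/3}\sqrt{\ln T}+d\gamma UT\big)$.*

*Proof sketch.* If all intervals have width $O(\sigma)$, Lemma 2 bounds the loss by $O(dU\sigma)$. The order extraction of [3] guarantees $O(KU\sigma)$. We try geometrically spaced values of $\sigma$ and commit to the empirically best output. ∎

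## 7 Discussion

An unknown single-peaked order does not force efficient learners to incur $T^{2/3}$ regret. Although it is NP-hard to find an order consistent with the confidence intervals, the existence of one suffices for efficient optimism.

Two questions remain. First, we do not know whether the factor $\sqrt m$ can be removed in polynomial time. By Theorem 6, any obstruction must disappear in quasi-polynomial time. Second, Focus-UCB has a running time of high degree, much larger than that of the algorithms in [3]. A practical algorithm with the same regret would be valuable.

## Appendix A. Deferred Proofs from Section 3

**Proof of Lemma 1.** Part (i) follows from $v_u(Z;H)\ge v_u(Y;H)$. For (ii), let $j\in N_u(Z)$. If some $z\in Z$ were weakly between $j$ and $p(u)$, then
$$H_{u,z}\ge\theta_{u,z}\ge\theta_{u,j}\ge L_{u,j},$$
contradicting $j\in N_u(Z)$. Thus $j$ and $p(u)$ share a gap. In particular, no edge of $G_Z$ joins two gaps. ∎

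**Proof of Lemma 2.** The cost bound on $\hat S$ holds by definition. Write $S_0=\{k_1\prec\dots\prec k_n\}$ and $M_i=\{k_j:2^i\text{ divides }j\}$. Then $M_0=S_0$, and $M_d=\emptyset$ because $n<2^d$. Each gap of $M_i$ contains at most one arm of $M_{i-1}$.

A gap $J$ of $M_i$ is also a gap of $\partial J$. By Lemma 1, it is a disjoint union of components of $G_{\partial J}$. We construct sets $S_i\supseteq M_i$ of cost at most $B'$ such that
$$S_i\cap C\in\mathcal P_i\quad\text{for every gap $J$ of $M_i$ and every component $C\subseteq J$ of $G_{\partial J}$.}\tag{2}$$
For $i=0$, these intersections are empty, so (2) holds.

*Inductive step.* Fix a gap $J$ of $M_i$. Let $Y=\partial J$ and $Z=Y\cup(M_{i-1}\cap J)$. Then $|Z|\le3$ and $Z\subseteq S_{i-1}$. Fix a component $C\subseteq J$ of $G_Y$. By Lemma 1(i), $C\setminus Z$ is a disjoint union of components of $G_Z$.

Let $Q$ be one of them. It lies in a gap $J'\subseteq J$ of $Z$. This $J'$ is also a gap of $M_{i-1}$, and $\partial J'\subseteq Z$. By Lemma 1, $Q$ lies in a component $C'$ of $G_{\partial J'}$, and $C'\subseteq J'$. Therefore
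$$S_{i-1}\cap Q=(S_{i-1}\cap C')\cap Q,\qquad S_{i-1}\cap C'\in\mathcal P_{i-1}.$$
This holds for every $Q$, so $R_C=(S_{i-1}\cap C)\setminus Z$ is a candidate in $\mathrm{Best}(i,Z,C,c(R_C))$.

Let $S_i$ consist of $M_i$ together with, for every such $J$ and $C$,
$$S_i\cap C=(Z\cap C)\cup\mathrm{Best}(i,Z,C,c(R_C)).$$
Then (2) holds, and the cost does not increase. For each gap $J$ we have $Z\subseteq S_i$, and additivity gives
$$g_{i,Z}(S_i\cap J)\ge g_{i,Z}(S_{i-1}\cap J).\tag{3}$$

*Comparing values.* If $p(u)\in M_i$, then $v_u(S_i;H)\ge\theta_{u,p(u)}\ge v_u(S_{i-1};L)$. Every other user belongs to exactly one set $X_J=\{u:p(u)\in J\}$, where $J$ is a gap of $M_i$.

Fix $J$, with $Y$ and $Z$ as above. By Lemma 1, $N_u(Z)\subseteq N_u(Y)$, and $N_u(Y)$ is contained in $J$ if $u\in X_J$ and disjoint from $J$ otherwise. Hence, for every set $S$,
$$\sum_{u\in X_J}\max\{h_u^{i,Z},v_u(S;L)\}=\sum_{u\in X_J}h_u^{i,Z}+g_{i,Z}(S\cap J).$$
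For $S=S_{i-1}$, the left side is at least the contribution of $X_J$ to $F_i(S_{i-1};L)$. For $S=S_i$, it is at most the contribution of $X_J$ to $F_i(S_i;H)$, because $Z\subseteq S_i$. Applying (3) and summing over all users gives $F_i(S_i;H)\ge F_i(S_{i-1};L)$.

*Last step.* The only gap of $M_d$ is $[K]$, and its boundary is empty. By (2), $S_d$ is a candidate in Step 3 of Splice. Since $g_{d+1,\emptyset}(R)=F_{d+1}(R;L)-\sum_u\ell_u^{d+1}$, we obtain $F_{d+1}(\hat S;L)\ge F_{d+1}(S_d;L)$.

*Runtime analysis.* Each pool has $O(K^4B)$ sets. Fix $i$ and $Z$. For one pool set $R$, the costs and gains of all its restrictions $R\cap Q$ take $O(UK)$ time in total. We keep the best restriction for each component and each cost. The knapsack tables for all $Y\subseteq Z$, $C$ and $\beta$ then take $O(KB^2)$ time. There are $O(dK^3)$ pairs $(i,Z)$, which gives the stated bound. ∎

## Appendix B. Deferred Proof from Section 4

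**Proof of Theorem 3.** Fix a clean round. Since the intervals only shrink, a pair that is live now was live in all earlier rounds. A live pair $(u,j)$ was therefore sampled during initialization and whenever $j$ was the focus arm. Hence $n_{u,j}\ge r_j$.

We claim that $\theta_{u,j}\le P_{u,j}+w(r_j)$ for all $u$ and $j$.

- If $P_{u,j}=\mu_u$, then $(u,j)$ is live, and $\theta_{u,j}\le L_{u,j}+w(n_{u,j})\le\mu_u+w(r_j)$.
- Otherwise, some $i$ weakly between $q_u$ and $j$ satisfies $\theta_{u,i}\le H_{u,i}=P_{u,j}<\mu_u\le\theta_{u,q_u}$. Definition 1 then forces $\theta_{u,j}\le\theta_{u,i}\le P_{u,j}$.

Let $S^\star$ be an optimal set, and let $(S,k)$ be the algorithm's choice. The claim gives
$$V^\star\le f(S^\star;P)+U\max_{j\in S^\star}w(r_j)\le f(S;P)+Uw(r_k).$$
Every user satisfies $H_{u,\pi_t(u)}\ge v_u(S;P)$. If $(u,k)$ is live, this holds because $H_{u,k}\ge\mu_u$, and otherwise because $H\ge P$. The regret of the round is thus at most $\sum_uW_{u,\pi_t(u)}+Uw(r_k)$. The first bound in (1) also applies to the counters of the focus arms. Clean rounds therefore contribute at most $4U\sqrt{8KT\ln T}\le12U\sqrt{KT\ln T}$.

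For the runtime, we use SP-Matching [3], which finds an optimal feasible matching for an SP matrix with a given order in $O(K^2(U+B))$ time. For each $k$, apply it with budget $B-c_k$ to the SP matrix $(\max\{P_{u,j},P_{u,k}\})_{u,j}$, and add $k$ to the selected arms. If no arm fits this budget, take $\{k\}$. This finds the best feasible set containing $k$. ∎

## Appendix C. Deferred Proofs from Section 5

**Proof of Lemma 4.** Feasibility follows from $c(\hat S_k)\le B-c_k$. Define
$$\Psi_s(k,S)=\sum_u\max\{L_{u,k}+s\,b_{u,k},\,v_u(S;L)\},\qquad\Lambda=U\varepsilon+\max_{S\text{ feasible},\ k\in S}\Psi_1(k,S).$$

*Bounding the uncertainty of a feasible set.* We show that every nonempty feasible $S$ satisfies
$$f(S;H)-f(S;L)\le\eta\,\big(\Lambda-f(S;L)\big).\tag{4}$$
Choose $j(u)\in\arg\max_{j\in S}H_{u,j}$. This is a feasible matching, so its image $I$ has at most $m$ arms. For $j\in S$, let $\delta_{u,j}=v_u(S;L)-L_{u,j}\ge0$. The definition of $b$ gives $W_{u,j}\le\eta\varepsilon+\frac\eta mb_{u,j}$. Since $\eta/m\le1$,
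$$v_u(S;H)-v_u(S;L)=W_{u,j(u)}-\delta_{u,j(u)}\le\eta\varepsilon+\frac\eta m\sum_{j\in I}(b_{u,j}-\delta_{u,j})_+.$$
For each $j\in I$,
$$\sum_u(b_{u,j}-\delta_{u,j})_+=\Psi_1(j,S)-f(S;L)\le\Lambda-U\varepsilon-f(S;L).$$
Summing the previous inequality over users proves (4). The last display also shows that $f(S;L)\le\Lambda$. Hence (4) gives $f(S;H)\le\Lambda$, and so $V^\star\le\Lambda$.

*Following the chain.* Let $(k,S)$ attain the maximum in $\Lambda$. Form $S_0\subseteq S\setminus\{k\}$ by keeping, for each user, one arm of $S\setminus\{k\}$ that is best under $L$. If $S=\{k\}$, let $S_0=\emptyset$. Then $|S_0|\le m$, $c(S_0)\le B-c_k$, and $\Psi_1(k,S_0)=\Lambda-U\varepsilon$.

Apply Lemma 2 to $S_0$ and the run with focus arm $k$. In that run, $F_i(\cdot\,;L)=\Psi_{s_i}(k,\cdot)$. For $0\le i\le d$, put
$$a_i=F_{i+1}(S_i;L),\qquad\bar S_i=S_i\cup\{k\}.$$
Each $\bar S_i$ is feasible. Adding $k$ to a set does not change $F_i(\cdot\,;L)$, and the map $x\mapsto\max\{\ell^i_u,x\}$ is nondecreasing and $1$-Lipschitz. For $1\le i\le d$, Lemma 2 and (4) therefore give
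$$a_{i-1}\le F_i(\bar S_i;H)\le F_i(S_i;L)+\eta\big(\Lambda-f(\bar S_i;L)\big).$$
The function $s\mapsto\Psi_s(k,S_i)$ is convex and equals $f(\bar S_i;L)$ at $s=0$. Since $s_i=(1-\eta)s_{i+1}$,
$$F_i(S_i;L)\le(1-\eta)a_i+\eta f(\bar S_i;L).$$
Combining the last two displays yields $a_{i-1}\le(1-\eta)a_i+\eta\Lambda$, that is,
$$\Lambda-a_i\le\frac{\Lambda-a_{i-1}}{1-\eta}.$$
As $\Lambda-a_0=U\varepsilon$, we get $\Lambda-a_d\le(1-\eta)^{-d}U\varepsilon\le2U\varepsilon$. Finally, $s_{d+1}\le2$ and Lemma 2 give
$$V(\pi;L+2b)\ge f(\hat S_k\cup\{k\};L+2b)\ge F_{d+1}(\hat S_k;L)\ge a_d\ge V^\star-2U\varepsilon.\qquad∎$$

**Proof of Theorem 5.** Let $\kappa=2d\sqrt{8\ln T}$, so that $\varepsilon=\kappa\sqrt{mK/T}$. In a clean round, Lemma 4 and $L\le\Theta$ give
$$V^\star-V(\pi_t;\Theta)\le2U\varepsilon+2m\sum_u\Big(\frac{\kappa}{\sqrt{n_{u,\pi_t(u)}}}-\varepsilon\Big)_+.$$
Each pair is played at most once with each count $n\ge1$, and
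$$\sum_{n\ge1}\Big(\frac\kappa{\sqrt n}-\varepsilon\Big)_+\le\int_0^{\kappa^2/\varepsilon^2}\Big(\frac\kappa{\sqrt x}-\varepsilon\Big)\,dx=\frac{\kappa^2}\varepsilon.$$
Clean rounds thus contribute at most
$$2UT\varepsilon+\frac{2mUK\kappa^2}\varepsilon=4\kappa U\sqrt{mKT}\le23\,dU\sqrt{mKT\ln T}.$$
The other rounds contribute at most $UK+2U$. Each round makes $K$ calls to Splice, so the runtime follows from Lemma 2. ∎

## Appendix D. Deferred Algorithms and Proofs from Section 6

### D.1 Details and Proof for Section 6.1

After initialization, Tree-UCB builds a tree, solves a linear program, and rounds its solution in every round.

**The tree.** The nodes alternate between *cells* and *moves*. A cell is a tuple $(Z,A,X,\beta)$. Here $Z$ is a set of arms, $A$ is a union of components of $G_Z$, $X$ is a set of users satisfying $N_u(Z)\subseteq A$, and $\beta$ is a budget. The root is $(\emptyset,[K],[U],B)$.

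Every cell has one *stop* move $\lambda$, which is a leaf. For $u\in X$, set $\phi_u(\lambda)=v_u(Z;H)$. If $|Z|<d$, the cell also has one *split* move for each way of making the following choices.

1. Pick a *pivot* $z\in A$ with $c_z\le\beta$, and let $Z'=Z\cup\{z\}$.
2. List the components of $G_{Z'}$ inside $A$ by their smallest arm index. Cut this list into three consecutive, possibly empty, runs with unions $A_1,A_2,A_3$.
3. Write $\beta-c_z=\beta_1+\beta_2+\beta_3$ in nonnegative integers.

The children of this move are the cells $(Z',A_i,X_i,\beta_i)$ for $i=1,2,3$. Each $u\in X$ is passed to the child whose arm set contains $N_u(Z')$, or to the first child if $N_u(Z')$ is empty. This is well defined because $N_u(Z')\subseteq A$ is a clique of $G_{Z'}$. The tree has $(2KB)^{O(d)}$ nodes.

A *plan* chooses one move at the root and at every child of a chosen move. These cells and moves are *reached*. The pivots of a plan form a feasible set, and each user follows a single path that ends at a stop move.

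**The linear program.** A *link* of user $u$ is a pair $e=(\lambda,\nu)$ with the following properties.

- The node $\lambda$ is the stop move of a cell containing $u$.
- The node $\nu$ is a split move whose pivot $j$ satisfies $H_{u,j}\ge\phi_u(\lambda)$.
- The two nodes lie below different children of a common split move, called the *fork* of $e$.

The width of this link is $W_{u,e}=W_{u,j}$. The program has a variable $y_\omega\ge0$ for each node $\omega$ and a variable $x_{u,e}\ge0$ for each link. It maximizes
$$\sum_u\Big(\sum_\lambda y_\lambda\phi_u(\lambda)+\sum_ex_{u,e}W_{u,e}\Big),$$
where $\lambda$ ranges over the stop moves of cells containing $u$. The root has $y$-value $1$, the value of a cell is the sum of the values of its moves, and each child of a move has the value of that move. In addition, for every user $u$ and node $\omega$,
$$\sum_{e\text{ with an endpoint at or below }\omega}x_{u,e}\le y_\omega.\tag{5}$$

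**Rounding.** At each reached cell, independently choose a move with probability proportional to its $y$-value. Node $\omega$ is then reached with probability $y_\omega$. Let $S$ be the set of pivots, or any single arm if there are none. Let $\phi_u$ be the value of user $u$ at her stop move. Among the arms $j\in S$ with $H_{u,j}\ge\phi_u$, of which there is at least one, match $u$ to one with the largest $W_{u,j}$. Denote this width by $D_u$.

**Proof of Theorem 6.** The program has size $\mathrm{poly}(U)(2KB)^{O(d)}$, which gives the runtime. Fix a history for which the current round is clean.

*The program has value at least $V^\star$.* Let $S^\star$ be the image of an optimal matching $\pi^\star$. We build a plan whose cells satisfy $|S^\star\cap A|<2^{d-|Z|}$ and $c(S^\star\cap A)\le\beta$. The root satisfies both conditions.

Stop if $S^\star\cap A=\emptyset$. Otherwise, let $n=|S^\star\cap A|$ and pivot on the $\prec$-median of $S^\star\cap A$. By Lemma 1, each resulting component contains at most $\lfloor n/2\rfloor$ arms of $S^\star$. Let the first run be the longest prefix containing at most $\lfloor n/2\rfloor$ such arms, and let the second be the next component, if there is one. The third run then also contains at most $\lfloor n/2\rfloor$ such arms. Choose budgets $\beta_i\ge c(S^\star\cap A_i)$. Both conditions are preserved, and the pivots of the resulting plan are exactly $S^\star$.

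Suppose $u$ ends at the stop move $\lambda$ of a cell $(Z,A,X,\beta)$, and let $j=\pi^\star(u)$. Since $j\notin A$ and $N_u(Z)\subseteq A$, we have $L_{u,j}\le\phi_u(\lambda)$. If $H_{u,j}\le\phi_u(\lambda)$, then $\theta_{u,j}\le\phi_u(\lambda)$. Otherwise $j\notin Z$, so the reached move $\nu$ with pivot $j$ is not an ancestor of $\lambda$. In that case $e=(\lambda,\nu)$ is a link with $\theta_{u,j}\le\phi_u(\lambda)+W_{u,e}$, and we set $x_{u,e}=1$. Together with the indicator $y$ of the plan, this is a feasible solution of value at least $V^\star$.

*Rounding finds wide pairs.* Now let $(x,y)$ be the computed solution. Fix $u$ and $\xi>0$. Let $\rho(\xi)$ be the total $x$-mass of the links of $u$ with width at least $\xi$. By (5), $\rho(\xi)\le1$. We claim that
$$\Pr[D_u\ge\xi]\ge\frac{\rho(\xi)^2}{4d^3}.\tag{6}$$

Consider only these links, and let $\rho_\alpha$ be the mass of those with fork $\alpha$. Fix $\alpha$ with $\rho_\alpha>0$, and let $\tau$ be a weighted median of $\phi_u(\lambda)$ over its links. Applying (5) at the stop moves gives
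$$\Pr[\phi_u\le\tau\mid\alpha\text{ reached}]\ge\frac{\rho_\alpha}{2y_\alpha}.$$
Let $a_\nu$ be the mass of the links $(\lambda,\nu)$ with fork $\alpha$ and $\phi_u(\lambda)\ge\tau$. Define
$$\Xi=\sum_{\nu:\,a_\nu>0}\frac{a_\nu}{y_\nu}\,\mathbf 1[\nu\text{ reached}],\qquad\text{so that}\qquad\mathbb E[\Xi\mid\alpha\text{ reached}]\ge\frac{\rho_\alpha}{2y_\alpha}.$$

Two split moves $\nu,\nu'$ can both be reached only if their lowest common ancestor $\omega$ is a split move, possibly one of the two. In that case, $\Pr[\nu'\text{ reached}\mid\nu\text{ reached}]=y_{\nu'}/y_\omega$. For a fixed $\nu$ there are at most $d$ choices of $\omega$. By (5), each contributes at most $1$ to $\mathbb E[\Xi\mid\nu\text{ reached}]$. Hence $\mathbb E[\Xi^2\mid\alpha\text{ reached}]\le d\,\mathbb E[\Xi\mid\alpha\text{ reached}]$, and Cauchy–Schwarz gives
$$\Pr[\Xi>0\mid\alpha\text{ reached}]\ge\frac{\rho_\alpha}{2dy_\alpha}.$$

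Given that $\alpha$ is reached, $\phi_u$ depends only on the choices in the subtree of the child containing $u$, while $\Xi$ depends only on the other two subtrees. The two are therefore independent. If $\phi_u\le\tau$ and $\Xi>0$, then some pivot $j$ has $H_{u,j}\ge\tau\ge\phi_u$ and $W_{u,j}\ge\xi$, so $D_u\ge\xi$. Thus
$$\Pr[\alpha\text{ reached and }D_u\ge\xi]\ge\frac{\rho_\alpha^2}{4dy_\alpha}.$$

Split moves occur at no more than $d$ depths, so the forks at some depth carry mass at least $\rho(\xi)/d$. Their cells all contain $u$, so at most one of them is reached, and their $y$-values sum to at most $1$. Summing over these forks and applying Cauchy–Schwarz proves (6).

*Regret.* By (6), Cauchy–Schwarz, and $\int_0^1\xi\Pr[D_u\ge\xi]\,d\xi=\frac12\mathbb E D_u^2$,
$$\sum_ex_{u,e}W_{u,e}=\int_0^1\rho(\xi)\,d\xi\le\frac1T+2d^{3/2}\int_{1/T}^1\sqrt{\Pr[D_u\ge\xi]}\,d\xi\le\frac1T+\sqrt{2d^3\ln T\cdot\mathbb ED_u^2}.$$
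Moreover, $\theta_{u,\pi_t(u)}\ge\phi_u-D_u$ and $\mathbb E\phi_u=\sum_\lambda y_\lambda\phi_u(\lambda)$. The conditional expected regret of the round is therefore at most
$$\frac UT+\big(1+\sqrt{2d^3\ln T}\big)\sum_u\sqrt{\mathbb ED_u^2}.$$
We now sum over clean rounds and take expectations over histories. Since $D_u\le w(n_{u,\pi_t(u)})$, Jensen's inequality and (1) bound each user's sum of square roots by $\sqrt{8KT\ln T(1+\ln T)}$. Adding $UK+2U$ for the remaining rounds completes the proof. ∎

### D.2 Details and Proof for Section 6.2

**Proof of Proposition 7.** Match all users to each arm for $n=\lceil(T/K)^{2/3}\rceil$ rounds, stopping if the horizon ends. This costs at most $2UK^{1/3}T^{2/3}$. Let $\bar\Theta$ be the empirical matrix and $\delta=\sqrt{2\ln T/n}$.

For $\sigma=\delta,2\delta,4\delta,\dots$, up to the first value that is at least $1+\delta$, run Splice with budget $B$, zero floors, $L=(\bar\Theta-\sigma)_+$ and $H=\bar\Theta+\sigma$. Replace an empty output by any single arm. Commit to the output maximizing $f(\cdot\,;\bar\Theta)$, and match each user to her best arm in it under $\bar\Theta$.

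By Hoeffding's inequality, $\|\bar\Theta-\Theta\|_\infty\le\delta$ except on an event that contributes $O(U)$ to the regret. One tested value satisfies $\gamma+\delta\le\sigma\le2(\gamma+\delta)$. For this value, a nearest SP matrix to $\Theta$, clipped to $[0,1]$, is SP and lies between $L$ and $H$.

Apply Lemma 2 with $S_0$ the image of an optimal matching for $\Theta$. Since $H-L\le2\sigma$,
$$f(\hat S;\bar\Theta)\ge f(\hat S;L)\ge f(S_0;L)-2d\sigma U\ge V^\star-(\delta+\sigma+2d\sigma)U.$$
The committed matching has at least this empirical value, and its true value is smaller by at most $\delta U$. Each remaining round thus has regret $O(dU(\gamma+\delta))$. The bound follows from $T\delta\le K^{1/3}T^{2/3}\sqrt{2\ln T}$. ∎
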